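# Bayesian Bandits, Max-Cut, and Slowly Vanishing Computational Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the finite-horizon multi-armed bandit problem with independent priors. The computational regret of a polynomial-time policy is its per-step loss against the Bayesian optimum. Goel, Guha and Munagala achieve regret $O\left(\frac{\log\log T}{\log T}\right)$ over a horizon $T$ when the priors are log-concave. We show that an inverse polylogarithmic rate is unavoidable. Under the randomized Exponential Time Hypothesis, no policy running in time polynomial in $T$ has regret $O(1/\log^{8+\delta}T)$, for any $\delta>0$. This holds even when rewards are noiseless and every prior is a log-concave Beta density on a subinterval of $[0,1]$.

We also find the exact exponent for a scale of smaller classes. Fix $k>1$, and suppose that rewards are noiseless and the tail function of every prior has a concave $k$-th root. Then the Gittins index policy has regret $O(T^{-2/(k+1)})$, and no polynomial-time policy achieves a better exponent unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

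## 1 Introduction

In the Bayesian multi-armed bandit problem, a player divides $T$ plays among $n$ independent arms. Arm $i$ pays rewards in $[0,1]$ from a fixed distribution $D_i$, which is drawn from a known prior. Each play earns a reward and also reveals something about the arm. The optimal policy solves a dynamic program whose size is exponential in $n$. Simpler policies can be judged against two benchmarks.

**Informational Regret:** Here the benchmark knows the distributions $D_i$, and lower bounds are statistical. For example, suppose arms are plentiful and the prior puts mass about $x^k$ within distance $x$ of the best possible mean, where $k\ge1$. The optimal per-step regret is then $T^{-1/(k+1)}$, up to logarithmic factors [4, 18].

**Computational Regret:** Here the benchmark is the optimal policy for the same priors, so any loss is due to limited computation. Goel, Guha and Munagala [8] introduced this measure. They proved that if the prior on each mean has non-decreasing hazard rate (IHR), a simple policy has regret $O(\log\log T/\log T)$ for every number of arms.

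This bound vanishes very slowly. Since the policy and the benchmark have the same information, one might hope that a better algorithm would achieve a polynomial rate. We ask whether it can.

**Known lower bounds and related hardness results.** The lower bounds in [8] concern restricted policies, either oblivious or allocational, on priors that are not IHR. Appendix C of that paper gives evidence that its analysis is tight relative to its upper bound on the optimum. None of these arguments uses a limit on running time.

For the related budgeted learning problem, Madani, Lizotte and Greiner [14] prove NP-hardness when plays have unequal costs; see Guha [9] for a recent account. Restless bandits are PSPACE-hard [15]. Closest to our construction, Agrawal, Sethuraman and Zhang [1] show that choosing the best order in an optimal stopping problem is NP-hard for three-point distributions. This hardness carries over to time-dependent Pandora's box problems [2]. Fu, Li and Liu [6] prove NP-hardness for Pandora's box with nonobligatory inspection.

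These results concern exact optimization in other models. To address the rate in [8], we need a loss of $T/\mathrm{polylog}(T)$ in total reward, with unit-cost plays and log-concave priors. On the positive side, a constant-factor approximation is known for general priors [10].

### 1.1 Our Results

An arm is *noiseless* if every play returns its mean. A *stretched Beta* prior is a $\mathrm{Beta}(1,k)$ density, with $k\ge1$, rescaled to a subinterval of $[0,1]$. Such priors are log-concave, so these instances are covered by the upper bound of [8]. We write rETH for the randomized Exponential Time Hypothesis.

**Log-concave Priors:** Our main result is that the bound of [8] can be improved by at most a polylogarithmic factor.

**Theorem 1.1** (Proved in Section 3). *Assume rETH, and let $\delta>0$. No polynomial-time policy has computational regret $O(1/\log^{8+\delta}T)$ on all instances with at most $T$ noiseless arms and stretched Beta priors.*

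The same construction limits the additive PTAS of [8].

**Corollary 1.2.** *Assume rETH, and let $0<\delta<1/8$. On these instances, no scheme achieves computational regret $\eta$, for every $\eta>0$, in time $2^{O(\eta^{-1/8+\delta})}$ times a polynomial in $T$ and the input length.*

**The Exact Exponent:** Let $F$ be the tail function of the prior on the mean. The IHR condition says that $\log F$ is concave. We say that a prior has *order $k$* if it satisfies the stronger condition that $F^{1/k}$ is concave (Condition 2.1). For fixed $k$, polynomial rates are possible, and we determine the best exponent.

**Theorem 1.3** (Proved in Sections 3 and 4). *Fix $k>1$ and $\delta>0$, and consider noiseless arms with priors of order $k$.*

1. *The policy in Figure 1 has computational regret $O(T^{-2/(k+1)})$ for every number of arms.*
2. *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time policy has computational regret $O(T^{-2/(k+1)-\delta})$.*
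3. *Under rETH, none has computational regret $O(T^{-2/(k+1)}/\log^{4+\delta}T)$.*

*Parts 2 and 3 hold already for stretched Beta priors of order $k$.*

Thus the computational exponent is twice the informational exponent mentioned above.

> **Index Policy**
>
> Let $p_i$ be the mean of arm $i$. Define $s_i$ by $T\cdot E[(p_i-s_i)^+]=s_i-E[p_i]$.
>
> 1. Number the arms so that $s_1\ge s_2\ge\cdots$.
> 2. For $t=1,2,\dots,\min(n,T)$, play arm $t$, as long as all rewards seen so far are below $s_t$.
> 3. Spend the remaining steps on the best arm seen.
>
> **Figure 1:** Weitzman's rule [19]. For a noiseless arm, $s_i$ is the Gittins index [7] with discount factor $T/(T+1)$.

**Techniques:** In our hard instances, a good policy spends about $\rho T$ steps looking for an arm that beats a known arm by about $\rho$. All arms have almost the same index, so to first order the search order is irrelevant. It matters at scale $\rho^2$, because a long search leaves less time to exploit the winner.

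This second-order term is a scheduling problem in which each arm has only three parameters. We embed a graph in it by placing the vertices along the search order. Three parameters suffice to make an arm equally well placed at two prescribed positions and worse everywhere else, and such arms act as edges. This step uses the classical double-zero construction for Chebyshev systems [12].

A graph with $m$ edges produces a gap of order $\rho^2/m^4$. The horizon can be taken nearly exponential in $m$, which gives Theorem 1.1. The upper bound adapts the capped-value argument of Weber [17] and of Kleinberg, Waggoner and Weyl [13].

**Scope:** For the full IHR class, the best power of $\log T$ remains open between $1$ and $8$. Our hard instances have non-identical priors and noiseless rewards. We make no claim about i.i.d. priors, Bernoulli rewards, or budgeted learning.

## 2 Preliminaries

Let $F_i(x)=\Pr[p_i\ge x]$. Write $V(\mathcal P)$ for the expected total reward of a policy $\mathcal P$, and $V^*$ for its supremum over all policies. The computational regret of $\mathcal P$ is $(V^*-V(\mathcal P))/T$.

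A *polynomial-time policy* is a single randomized algorithm that receives $T$ and a description of the priors. It makes its plays in time polynomial in $T$ and the length of that description, reading rewards bit by bit.

**Condition 2.1 (Order $k$).** *A prior has order $k$ if it has a density and $F^{1/k}$ is concave on $[0,r]$, where $r$ is the top of its support.*

**Example:** The stretched Beta prior on $[l,r]$ with *shape* $k\ge1$ has
$$F(x)=\left(\frac{r-x}{r-l}\right)^k\quad\text{for } l\le x\le r,\qquad E[p]=r-\frac{k}{k+1}(r-l).$$
It has order $k'$ for every $k'\ge k$. As an input, it is described by the three numbers $l,r,k$.

All arms below are noiseless. The first play of an arm with unknown reward *opens* it. Let $M_t$ be the best reward known after step $t$. If there is an arm of known reward, $M_0$ is that reward; otherwise $M_0=0$. Define the *gain*
$$g_i(t,y)=E[p_i]-y+(T-t)\,E[(p_i-y)^+].$$
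For $t\le T$, it is non-increasing in both $t$ and $y$.

**Lemma 2.1.** *Let $i_t$ be the arm played at step $t$. For every policy,*
$$V(\mathcal P)\le TM_0+E\Big[\sum_{t\,:\,i_t\text{ is opened at step }t}g_{i_t}(t,M_{t-1})\Big].$$
*Equality holds if every other step $t$ earns $M_{t-1}$.*

*Proof.* An opening earns $M_{t-1}+(p_{i_t}-M_{t-1})$, and any other step earns at most $M_{t-1}$. Moreover,
$$\sum_{t=1}^T M_{t-1}=TM_0+\sum_{t=1}^T(T-t)(M_t-M_{t-1}).$$
The increment $M_t-M_{t-1}$ is $(p_{i_t}-M_{t-1})^+$ at an opening and zero otherwise. Now take expectations, using that an unopened arm is independent of the history. □

The hypothesis rETH states that, for some $\gamma>0$, no bounded-error randomized algorithm decides 3-SAT with $N$ clauses in time $O(2^{\gamma N})$. Counting variables instead of clauses gives an equivalent hypothesis [11]. Let $\mathrm{MC}(G)$ be the size of a maximum cut of $G$.

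**Lemma 2.2** ([3, 5, 16]). *There is a constant $\zeta>0$ for which the following task is hard. Given a graph $G$ with $m$ edges, no isolated vertices, and a proper 3-coloring, estimate $\mathrm{MC}(G)$ within $\zeta m$ with probability $2/3$.*

*A polynomial-time algorithm for this task implies $\mathrm{NP}\subseteq\mathrm{BPP}$. An algorithm with running time $2^{O(m^\beta)}$, for some $\beta<1$, contradicts rETH.*

*Proof.* The quasi-linear PCP theorem [3, 5], followed by the standard linear-size reductions to Max-Cut [16], maps a formula with $N$ clauses to a graph with $N\,\mathrm{polylog}(N)$ edges. The satisfiable and unsatisfiable cases are separated by a constant fraction of the edges. Replace each edge by a path of length three. This supplies a 3-coloring and increases the maximum cut by exactly two per original edge. □

## 3 Computational Regret: Lower Bounds for IHR Priors

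All our lower bounds follow from one reduction.

**Theorem 3.1.** *For every $\zeta>0$ there is $c>0$ with the following property. Let $G$ be as in Lemma 2.2, with $m\ge1/c$. Let $T$ and $1/\rho$ be powers of two satisfying*
$$\frac{m^2}{c\sqrt T}\le\rho\le\frac{c}{m^2+\ln T}.\tag{1}$$
*In time $\mathrm{poly}(T)$, one can build an instance with horizon $T$, at most $T$ noiseless arms, and stretched Beta priors, such that:*

1. *Given any policy with computational regret at most $c\rho^2/m^4$, one simulated run and $\mathrm{poly}(T)$ further time estimate $\mathrm{MC}(G)$ within $\zeta m$, with probability at least $2/3$.*
2. *For each $k>1$, all shapes are at most $k$ if $\rho\le c_kT^{-1/(k+1)}$, where $c_k>0$ depends only on $k$.*

We use three parameters $\epsilon,h,\mu$, each the reciprocal of a power of two. The first is a small constant depending on $\zeta$. The other two, and a fourth parameter $\alpha$, are given by
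$$\frac{\epsilon}{2m^2}<h\le\frac{\epsilon}{m^2},\qquad \mu=\epsilon h,\qquad \alpha=\frac1{\rho T}.$$
For $c$ small enough in terms of $\epsilon$, the hypotheses give
$$\rho\le\mu,\qquad \alpha\le\mu^2,\qquad mh^3\le\mu^2,\qquad h^2\le\mu.\tag{2}$$

In Sections 3.1–3.4, the symbols $O,\Omega,\Theta$ hide absolute constants, independent of $\epsilon$. We first work with real parameters and allow one arm of known reward. Appendix A removes both conveniences.

### 3.1 An Ordering Problem

There are $n$ *items*, which will later become arms. Item $i$ has a *type* $(\sigma_i,w_i,\theta_i)$ with $\theta_i>0$, and has *length* $\alpha/\theta_i$. The total length is $\Lambda\le1$.

An order $\pi$ lays the items end to end on $[0,\Lambda]$. Let $i(u)$ be the item covering the point $u$. The objective is to maximize
$$J(\pi)=\int_0^\Lambda e^{-u}\big(\sigma_{i(u)}-w_{i(u)}\tau(u)\big)\,du,\qquad\text{where}\quad\tau(u)=\int_0^u\theta_{i(z)}\,dz.$$
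Each item adds exactly $\alpha$ to $\tau$. In the bandit, $\tau$ will measure elapsed time, and $e^{-u}$ will be the probability that the search has not yet succeeded.

Call $L(u)=\tau(u)-u$ the *lag*. Put $b(u)=e^{-u}-e^u$ and $B(u)=u+e^{-2u}/2$, so that $B'(u)=-e^{-u}b(u)$. For each item, define
$$U_i(u)=e^{-u}(\sigma_i-w_iu)-(\theta_i-1)B(u)-e^{-2u},$$
$$R_i(u)=\max_{[0,1]}U_i-U_i(u),\qquad \lambda_i(u)=e^{-u}\big(w_i-b(u)\big).$$
We call $R_i(u)$ the *penalty* for placing item $i$ at $u$. The coefficient $\lambda_i(u)$ measures how much the item loses from lag.

**Lemma 3.2.** *There is a number $J_0$, independent of $\pi$, such that*
$$J(\pi)=J_0-\int_0^\Lambda\big(R_{i(u)}(u)+\lambda_{i(u)}(u)L(u)\big)\,du.\tag{3}$$

*Proof.* Substituting $\tau=u+L$ gives
$$J=\int e^{-u}(\sigma_{i(u)}-w_{i(u)}u)+\int B'L-\int\lambda_{i(u)}L.$$
Integration by parts turns the middle term into $B(\Lambda)L(\Lambda)-\int(\theta_{i(u)}-1)B$. Since $L(\Lambda)=n\alpha-\Lambda$, the identity holds with
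$$J_0=B(\Lambda)(n\alpha-\Lambda)+\int_0^\Lambda e^{-2u}du+\sum_i\frac{\alpha}{\theta_i}\max_{[0,1]} U_i.\qquad\square$$

We next construct types whose penalty vanishes at one or two prescribed points. We call these points the *homes* of the type.

**Lemma 3.3.** *The following types exist and have entries of size $O(1)$.*

1. *For $x\in[0,1]$, $w\in[-6,0]$ and $\theta\in[7/8,9/8]$, there is a type $(\sigma,w,\theta)$ with $R(u)=\Theta((u-x)^2)$ on $[0,1]$.*
2. *For $x,y\in[1/8,3/4]$ with $y-x\ge1/8$, there is a type with $\theta>1$, with $\lambda(x),\lambda(y)\ge1/5$, and with $R(u)=\Theta(\min(|u-x|,|u-y|)^2)$ on $[0,1]$.*

*Proof.* Let
$$D(u)=e^uU'(u)=-(\sigma+w)+wu-(\theta-1)e^u+(\theta+1)e^{-u}.\tag{4}$$
For part 1, choose $\sigma$ so that $D(x)=0$. On $[0,1]$, the derivative $D'$ is bounded and is at most $e/8-15/(8e)<-1/3$. The claim follows by integration.

For part 2, consider the span of $1,u,e^u,e^{-u}$. A nonzero member has at most three real zeros, counted with multiplicity. Indeed, either it is affine or its second derivative has at most one zero.

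The three homogeneous conditions
$$D(x)=D(y)=\int_x^ye^{-u}D(u)\,du=0\tag{5}$$
have a nonzero solution in this span. Any such solution has another zero between $x$ and $y$, so it has exactly three zeros, all simple. The solution is unique up to scale, since otherwise we could also impose $D'(x)=0$.

By Rolle's theorem, the nonzero function $D''=a_+e^u+a_-e^{-u}$ vanishes at some $u_0\in(x,y)$. Thus $a_-=-a_+e^{2u_0}$. Since $u_0>0$, we can scale $D$ so that $a_++a_-=2$, and then $a_+<0$. Now $D$ has the form (4), with $\theta=1-a_+>1$.

Because $D'$ has a zero, we have $w>0$. Hence $\lambda(u)\ge1-e^{-2u}>1/5$ for $u\ge1/8$. Because $D(u)\to-\infty$ as $u\to\infty$, the signs of $D$ from left to right are $+,-,+,-$. Together with (5), this shows that $U$ attains its maximum exactly at $x$ and $y$, and that $U''<0$ at both points.

It remains to check that the constants are uniform. The type is the unique solution of the $3\times3$ linear system (5), so it depends continuously on $(x,y)$. The ratio $R(u)/((u-x)^2(u-y)^2)$ therefore extends to a positive continuous function of $(u,x,y)$. These variables range over a compact set. □

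### 3.2 Encoding the Graph

The graph has at most $2m$ vertices. Place its three color classes in $[1/8,2/8]$, $[3/8,4/8]$ and $[5/8,6/8]$. Use multiples of $h$, with any two vertices at least $1/(32m)$ apart. We identify each vertex with its position. Adjacent vertices are then at least $1/8$ apart.

A *job* is a group of items of the same type. An order is free to separate the items of a job. There are four kinds of job, whose types come from Lemma 3.3.

**Vertex jobs:** Each vertex $x$ has two jobs, each with home $x$, length $h$ and $w=b(x)$. The *fast* job has $\theta=7/8$, and the *slow* job has $\theta=9/8$.

**Filler jobs:** Remove the intervals $[x,x+2h]$, one per vertex, from $[0,7/8]$. Cut what remains into cells of length $\mu$. A cell with left endpoint $z$ gets a job with home $z$, length $\mu$, $w=b(z)$ and $\theta=1$.

**Edge jobs:** Each edge $xy$ has a job with homes $x$ and $y$. Write $\lambda_{xy}$ for its function $\lambda$, and put $a=\mu/m$. Its length is
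$$\ell_{xy}=\frac{a}{\min(\lambda_{xy}(x),\lambda_{xy}(y))}.$$

**Balancing jobs:** Each vertex $x$ has a job with home $x$, $w=b(x)-e^x$ and $\theta=1$. This makes $\lambda(x)=-1$. Its length is
$$\ell_x=\sum_{y:\,xy\in G}\big(\ell_{xy}\lambda_{xy}(x)-a/2\big)>0.$$

Call the vertex and filler items *regular*, and the other items *probes*. Each regular job consists of a whole number of items, because $h/\alpha$ and $\mu/\alpha$ are large powers of two. Round each probe job to a whole number of items, which changes its length by $O(\alpha)$.

The probes have total length $O(\mu)$, so $\Lambda=7/8+O(\mu)\le1$. Every item has length $\Theta(\alpha)$, and $n=\Theta(1/\alpha)$.

The two vertex jobs of $x$ can create a dip or a peak in the lag near $x$. Edge jobs profit from a dip, and balancing jobs profit from a peak. For a vector $d$ with an entry $d_x\in[0,1]$ for each vertex, define
$$\Psi(d)=\sum_{xy\in G}\ell_{xy}\max\big(\lambda_{xy}(x)d_x,\lambda_{xy}(y)d_y\big)+\sum_x\ell_x(1-d_x).$$

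If $d$ is a 0/1 vector, the term of edge $xy$ equals $\ell_{xy}\lambda_{xy}(x)d_x+\ell_{xy}\lambda_{xy}(y)d_y-a\,d_xd_y$. In that case,
$$\Psi(d)=\sum_x\ell_x+\frac a2\sum_{xy\in G}(d_x+d_y-2d_xd_y).$$
The last sum is the size of the cut defined by $d$. Since $\Psi$ is convex, its maximum is attained at a 0/1 vector. We set
$$J^*=J_0+\frac h8\max_d\Psi(d)=J_0+\frac h8\sum_x\ell_x+\frac{h\mu}{16m}\,\mathrm{MC}(G).\tag{6}$$

### 3.3 Analysis of the Ordering Problem

Let $x_i$ be the home of a regular item $i$. Define the *displacement* of an order by
$$Z(\pi)=\int_{\{u:\ i(u)\text{ regular}\}}(u-x_{i(u)})^2\,du.$$

**Lemma 3.4.** *There is an order $\pi^*$ with $Z(\pi^*)=O(\mu^2)$ and $J(\pi^*)\ge J^*-O(\mu^2)$.*

*Proof.* Let $d$ define a maximum cut. Put each filler job on its cell. Put the two vertex jobs of $x$ on $[x,x+2h]$, with the fast job first if $d_x=1$ and the slow job first otherwise.

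Now insert the probe jobs. Assign each balancing job to its home, and each edge job to an endpoint attaining its maximum in $\Psi(d)$. If the job's term in $\Psi(d)$ is positive, insert it between the two vertex jobs there. Otherwise, insert it just before them.

The insertions shift positions by $O(\mu)$. Fillers therefore lie within $O(\mu)$ of home, and all other items lie within $O(h)$ of a home. By (2), both $Z$ and the total penalty are $O(\mu^2+mh^3+\mu h^2)=O(\mu^2)$.

On fillers, $\lambda$ and $L$ are both $O(\mu)$. On vertex jobs, both are $O(h)$. The regular items thus contribute $O(\mu^2+mh^3)$ to $\int\lambda L$.

On a probe inserted between the jobs of $x$, the lag is $(1-2d_x)h/8+O(\mu)$. On a probe inserted before them, it is $O(\mu)$. In both cases, $\lambda(u)=\lambda(x)+O(h)$. The probes therefore contribute
$$\tfrac h8\Psi(d)+O(\mu^2+\mu h^2+m\alpha h)$$
to $-\int\lambda L$, where the last error term accounts for rounding. All the errors are $O(\mu^2)$, so (3) completes the proof. □

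**Lemma 3.5.** *Every order satisfies $J(\pi)\le J^*-\Omega(Z(\pi))+O(\mu^2)$.*

*Proof.* Write $Z=Z(\pi)$. By Lemma 3.3, there is an absolute constant $c_0>0$ such that every penalty is at least $c_0$ times the squared distance to the nearest home. We first describe the lag, and then bound the two parts of (3).

*The lag.* Let $L_x(u)$ be the contribution of the two vertex jobs of $x$ to $L(u)$. It is one eighth of the difference between their slow and fast lengths in $[0,u]$. Then $L=\sum_xL_x+O(\mu)$.

The function $L_x$ vanishes at $0$ and at $\Lambda$, and any two of its values differ by at most $h/8$. Hence there is $d_x\in[0,1]$ such that
$$-\tfrac h8d_x\le L_x(u)\le\tfrac h8(1-d_x)\quad\text{for all }u.\tag{7}$$

Let $Z_x$ be the contribution of these two jobs to $Z$. By Cauchy–Schwarz, the integral of $|u-x|$ over their items is at most $\sqrt{2hZ_x}$. Also, $|L_x(u)|$ is at most the length of their items on the side of $u$ away from $x$. It follows that
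$$\int|L_x|\le\sqrt{2hZ_x},\qquad |L_x(u)|\le\frac{\sqrt{2hZ_x}}{|u-x|}.\tag{8}$$

Let $v(u)$ be a vertex nearest to $u$. Every other vertex is at least $1/(64m)$ from $u$, and the spacing gives $\sum_{x\ne v(u)}|u-x|^{-2}=O(m^2)$. Apply Cauchy–Schwarz to the second bound in (8), and use $hm^2\le\epsilon$. This gives
$$L(u)=L_{v(u)}(u)+O\big(\mu+\sqrt{\epsilon Z}\big).\tag{9}$$
The first bound in (8) gives
$$\sum_x\int L_x^2\le h\sum_x\sqrt{2hZ_x}\le2\sqrt{mh^3Z}\le2\mu\sqrt Z.$$
Consequently, $\int L^2=O(\mu^2+\mu\sqrt Z+\epsilon Z)$.

*Regular items.* These have $w_i=b(x_i)$, so $|\lambda_i(u)|=O(|u-x_i|)$. Their contribution to $J-J_0$ is at most
$$-c_0Z+O\Big(\sqrt{Z\textstyle\int L^2}\Big)\le-\tfrac34c_0Z+O\big(\mu^2+\mu\sqrt Z+\epsilon Z\big).$$

*Probes.* By (9), replacing $L(u)$ with $L_{v(u)}(u)$ changes their contribution by $O(\mu^2+\mu\sqrt Z)$. Consider the resulting integrand $-R_i(u)-\lambda_i(u)L_v(u)$, where $i=i(u)$ and $v=v(u)$.

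If $v$ is not a home of $i$, then $R_i(u)=\Omega(m^{-2})$, while $|\lambda_i(u)L_v(u)|=O(\epsilon m^{-2})$. For small $\epsilon$, the integrand is negative.

If $v$ is a home of $i$, then it is a nearest home. The integrand is then at most
$$-c_0(u-v)^2+O(h|u-v|)-\lambda_i(v)L_v(u)\le-\lambda_i(v)L_v(u)+O(h^2).$$
By (7), the main term is at most $\frac h8\lambda_i(v)d_v$ for an edge item, and at most $\frac h8(1-d_v)$ for a balancing item.

All terms of $\Psi(d)$ are nonnegative. So the probes contribute at most $\frac h8\Psi(d)+O(\mu^2+\mu\sqrt Z)$, including the rounding error.

Adding the two contributions yields
$$J(\pi)\le J^*-\tfrac34c_0Z+O(\mu^2+\mu\sqrt Z+\epsilon Z).$$
For small $\epsilon$, the right side is at most $J^*-\frac12c_0Z+O(\mu^2)$. □

Fix a reference order $\pi_0$ that lists the regular items by non-decreasing home, followed by the probes.

**Lemma 3.6.** *Any order $\pi$ can be turned into $\pi_0$ by $O\big((\mu+\sqrt{Z(\pi)})/\alpha^2\big)$ swaps of adjacent items.*

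*Proof.* We count inverted pairs. There are $O(\mu/\alpha^2)$ pairs involving a probe.

For a regular item, let $u_i$ be its midpoint under $\pi$, and put $\delta_i=|u_i-x_i|$. An inverted regular pair has $u_i>u_j$ and $x_i\le x_j$, so $u_i-u_j\le\delta_i+\delta_j$. Charge the pair to the item with the larger $\delta$. Midpoints are $\Omega(\alpha)$ apart, so item $i$ is charged $O(\delta_i/\alpha)$ times. Finally, $\alpha\sum_i\delta_i=O(\sqrt{Z(\pi)})$ by Cauchy–Schwarz. □

### 3.4 From Orders to Bandits

Replace every type $(\sigma,w,\theta)$ by $(\sigma+C'\theta+C'',\,w+C',\,\theta)$. Since $(e^{-u}\tau)'=e^{-u}(\theta-\tau)$, this changes $J$ by an amount independent of the order. We choose absolute constants $C',C''$ so that
$$w_i\ge1,\qquad \sigma_i-w_it\alpha\ge0\quad\text{for }0\le t\le n.$$
From now on we use these shifted types, and shift $J_0$ and $J^*$ by the same amount as $J$. Equation (6) and Lemmas 3.4–3.6 remain valid.

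The bandit has one arm of known reward $1/2$, and one arm for each item. Call arm $i$ *high* if $p_i>1/2$. For a small absolute constant $\kappa>0$, set
$$q_i=1-e^{-\alpha/\theta_i},\qquad o_i=\kappa\rho w_i,\qquad \chi_i=\kappa\rho Tq_i(w_i-\rho\sigma_i).$$

**Lemma 3.7.** *There is a stretched Beta prior on a subinterval of $[0,1]$, with shape $k_i\in[1,\ln T]$, such that*
$$\Pr[p_i>\tfrac12]=q_i,\qquad E[p_i-\tfrac12\mid p_i>\tfrac12]=o_i,\qquad E[p_i]=\tfrac12-\chi_i.$$
*It satisfies $\Pr[\frac12<p_i\le\frac12+z]\le q_iz/o_i$ for all $z\ge0$. The shapes satisfy part 2 of Theorem 3.1.*

*Proof.* We have $q_i=\Theta(\alpha)$ and $\chi_i=\Theta(\kappa)$, so $A=1+\chi_i/o_i$ is $\Theta(1/\rho)$. For a shape $k$, choose
$$r=\tfrac12+(k+1)o_i,\qquad r-l=\tfrac{k+1}{k}\big((k+1)o_i+\chi_i\big).$$
This gives the two required expectations, and it gives $F(1/2)=(1+A/k)^{-k}$. It remains to solve
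$$(1+A/k)^k=1/q_i=\Theta(\rho T).$$

The left side increases with $k$. At $k=1$ it is $O(1/\rho)$, which is below $1/q_i$ by (1). At $k=\ln T$, condition (1) gives $A/k\ge e$, so the left side exceeds $T\ge1/q_i$. Hence there is a solution $k_i\in[1,\ln T]$. The support contains $1/2$ and has width $\Theta(\kappa)$, so it lies in $[1/4,3/4]$ for small $\kappa$.

Conditioned on being high, the arm has density at most $k_i/((k_i+1)o_i)$. This gives the probability bound. Finally, $k_i\le k$ whenever $(A/k)^k\ge1/q_i$, which holds if $\rho\le c_kT^{-1/(k+1)}$. □

Put $\Gamma=\kappa\rho^2T$, so that $\Gamma\alpha=\kappa\rho$. Note that $n=O(\rho T)\le T/2$. For $t\le n$,
$$g_i(t,\tfrac12)=(T-t)q_io_i-\chi_i=\Gamma q_i(\sigma_i-w_it\alpha).\tag{10}$$
This lies in $[0,C\Gamma q_i]$ for an absolute constant $C$.

A policy may keep searching after it finds a high arm, so we must control what it can gain by doing so. For $y\ge1/2$, consider policies that start after step $n-|S|$, with best reward $y$, and may open only the arms in $S$. Let $W(S,y)\ge0$ be the supremum of their expected sums of gains. Gains decrease with time and repeated plays reveal nothing, so we may assume that such a policy makes its openings without delay.

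**Lemma 3.8.** *Let $\omega=4C\kappa\rho^2$. Then $W(S,y)=0$ for $y\ge\frac12+\omega$. Moreover, for $j\notin S$ and $y\ge\frac12$,*
$$0\le W(S\cup\{j\},y)-W(S,y)\le O(\Gamma\alpha).$$

*Proof.* Since $\omega/o_i=O(\rho)$, Lemma 3.7 gives $\Pr[p_i>\frac12+\omega]\ge q_i/2$. For $t\le n$, therefore,
$$g_i(t,\tfrac12)-g_i(t,\tfrac12+\omega)\ge(T-t)\,\omega\,q_i/2\ge C\Gamma q_i.$$
By (10), no gain is positive once $y\ge\frac12+\omega$. This proves the first claim.

The lower bound in the second claim holds because an extra arm and an earlier start cannot hurt. For the upper bound, imitate a policy for $S\cup\{j\}$, using a private sample in place of arm $j$. We lose the gain of $j$, which is at most $O(\Gamma\alpha)$. Every other arm $i$ is opened at most one step later, with a best known reward that is no larger. Its gain drops by at most $E[(p_i-\frac12)^+]=q_io_i$. These losses sum to $O(\kappa\rho)=O(\Gamma\alpha)$. □

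For an order $\pi$, let $S_t$ be the set of arms after position $t$, and put $P_t=\prod_{j\le t}(1-q_{\pi(j)})$. Define
$$\phi_i(S)=E\big[W(S,p_i);\ p_i>\tfrac12\big],\qquad H(\pi)=\sum_{t=1}^nP_{t-1}\Big(g_{\pi(t)}(t,\tfrac12)+\phi_{\pi(t)}(S_t)\Big).$$

A *dry run* of a policy simulates it with every unknown arm drawn from its prior conditioned on not being high. It produces a random order: list the arms as they are opened, and append the unopened ones.

**Lemma 3.9.** *We have $V^*\ge T/2+\max_\pi H(\pi)$. If $\pi$ is produced by a dry run of $\mathcal P$, then $V(\mathcal P)\le T/2+E[H(\pi)]$.*

*Proof.* For the first claim, follow an order until a high arm appears, and then use a continuation whose value approaches $W$. Spend all remaining steps on the best known arm. Lemma 2.1 holds with equality.

For the second claim, we bound the gains in Lemma 2.1. Suppose the first high arm is found at the $t$-th opening, with reward $y$. This occurs at step $t$ or later. Given the history, the set $S$ of unopened arms still has its original priors. So the later gains have conditional expectation at most $W(S,y)$, and we replace them by this bound.

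Now generate each arm from three independent pieces: a low value, a high value, and a coin with bias $q_i$ that selects the high value. Condition on the low values and on the policy's random bits. These determine the dry run, and the real run agrees with it until a high arm is opened.

The real run thus reaches the $t$-th opening of the dry run, with no earlier high arm, with probability $P_{t-1}$. That opening has gain at most $g_{\pi(t)}(t,\frac12)$, and its continuation bound has expectation $\phi_{\pi(t)}(S_t)$. The terms of $H$ for the appended arms are nonnegative. □

**Lemma 3.10.** *There is a number $H_0$, independent of $\pi$, such that*
$$H(\pi)/\Gamma=H_0+J(\pi)+O\big(\mu^2+\mu\sqrt{Z(\pi)}\big).$$

*Proof.* On the interval occupied by the $t$-th item, the integral of $e^{-u}$ is $P_{t-1}q_{\pi(t)}$, and $|\tau(u)-t\alpha|\le\alpha$. By (10), the terms of $H$ involving $g$ sum to $\Gamma(J(\pi)+O(\alpha))$.

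Let $\Phi(\pi)$ be the sum of the remaining terms. By Lemma 3.8, only the event $\frac12<p_i<\frac12+\omega$ contributes to $\phi_i$. This event has probability $O(\rho\alpha)$. The same lemma gives $W=O(n\Gamma\alpha)=O(\Gamma)$. Hence
$$\phi_i(S)=O(\Gamma\rho\alpha),\qquad |\phi_i(S\cup\{j\})-\phi_i(S)|=O(\Gamma\rho\alpha^2).$$

Suppose $i$ and $j$ are adjacent in an order and are followed by the set $S$. Swapping them changes $\Phi$ by at most
$$\big|\phi_i(S\cup\{j\})+(1-q_i)\phi_j(S)-\phi_j(S\cup\{i\})-(1-q_j)\phi_i(S)\big|=O(\Gamma\rho\alpha^2).$$
Lemma 3.6 now gives $|\Phi(\pi)-\Phi(\pi_0)|=O\big(\Gamma\rho(\mu+\sqrt{Z(\pi)})\big)$. Take $H_0=\Phi(\pi_0)/\Gamma$ and apply (2). □

**Proof of Theorem 3.1.** Take $c$ small enough that $c\rho^2/m^4\le\Gamma\mu^2/(2T)$. Let $\pi$ come from a dry run of the given policy. By Lemma 3.9,
$$E[\max H-H(\pi)]\le\Gamma\mu^2.$$
By Markov's inequality, $H(\pi)\ge H(\pi^*)-4\Gamma\mu^2$ with probability at least $3/4$. In that event, Lemmas 3.4, 3.5 and 3.10 give
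$$J^*-O\big(\mu^2+\mu\sqrt{Z(\pi)}\big)\le J(\pi)\le J^*-\Omega(Z(\pi))+O(\mu^2).$$
This forces $Z(\pi)=O(\mu^2)$, and hence $|J(\pi)-J^*|=O(\mu^2)$.

Compute $J(\pi)$, substitute it for $J^*$ in (6), and solve for $\mathrm{MC}(G)$. The error is $O(\mu^2m/(h\mu))=O(\epsilon m)$, which is at most $\zeta m$ for small $\epsilon$. Neither $W$ nor $H_0$ has to be computed. Part 2 was proved in Lemma 3.7. □

### 3.5 Choosing the Horizon

Take $\zeta$ from Lemma 2.2. Each choice below satisfies (1) for large $m$, and small graphs can be solved directly.

**Proof of Theorem 1.1.** Choose $\beta$ with $8/(8+\delta)<\beta<1$. Set $\log_2T=\lceil m^\beta\rceil$, and take $\rho=\Theta(m^{-2})$ as large as (1) permits. Regret $O(\log^{-8-\delta}T)$ is then $o(m^{-8})=o(\rho^2/m^4)$. By Theorem 3.1, a polynomial-time policy with this regret would estimate the maximum cut in time $\mathrm{poly}(T)=2^{O(m^\beta)}$. This contradicts Lemma 2.2. □

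**Proof of Corollary 1.2.** Take $T=\Theta(m^9)$, $\rho=\Theta(m^{-2})$ as large as (1) permits, and $\eta=c\rho^2/m^4=\Theta(m^{-8})$. The scheme would estimate the maximum cut in time $2^{O(m^{1-8\delta})}$. □

**Proof of Theorem 1.3, parts 2 and 3.** Let $\rho$ be the largest power of two below $c_kT^{-1/(k+1)}$. Then all priors have order $k$.

For part 2, take $T=\Theta(m^K)$ for a large constant $K$. Since $0<1/(k+1)<1/2$, we can choose $K$ so that (1) holds and $T^{-\delta}=o(m^{-4})$. The reduction then runs in time polynomial in $m$.

For part 3, take $\log_2T=\lceil m^\beta\rceil$ with $4/(4+\delta)<\beta<1$. In both cases the assumed regret is $o(\rho^2/m^4)$, so Theorem 3.1 and Lemma 2.2 apply. □

## 4 Upper Bounds for Priors of Order $k$

We now prove part 1 of Theorem 1.3. Constants in this section may depend on $k$. The index in Figure 1 is the unique solution of $g_i(0,s_i)=0$. It lies strictly between $E[p_i]$ and the top $r_i$ of the support.

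**Lemma 4.1.** *For a prior of order $k$, we have $F_i(x)\ge(r_i-x)^k$ on $[0,r_i]$. Moreover, $F_i(s_i)\ge1/n_0$ for some $n_0=\Theta(T^{k/(k+1)})$ that does not depend on the prior.*

*Proof.* Drop the subscript. The first claim follows from concavity and $F(0)=1$.

For the second, let $q=F(s)$. We may assume $q\le2^{-k-1}$. Let $y<s$ be the median, and put $z=(r-s)/(r-y)$. Concavity gives $z\le(2q)^{1/k}\le1/2$. The definition of $s$ gives
$$(T+1)\,q\,(r-s)\ge(T+1)E[(p-s)^+]=E[(s-p)^+]\ge(s-y)/2.$$
Dividing by $r-y$ shows that $(T+1)qz\ge1/4$. Hence $q^{1+1/k}\ge1/(8(T+1))$. □

Define the capped values $\hat p_i=\min(p_i,s_i)$, and let $X=\max_i\hat p_i$. We compare both the optimum and the index policy with $T\,E[X]$.

**Lemma 4.2.** $V^*\le T\,E[X]+O(T^{(k-1)/(k+1)})$.

*Proof.* Apply Lemma 2.1 with $M_0=0$. If $y>s_i$, then $g_i(t,y)\le0$. If $y\le s_i$, then
$$g_i(t,y)=T\,E[(\hat p_i-y)^+]+(s_i-y)-t\,E[(p_i-y)^+]\le T\,E[(\hat p_i-y)^+]+\int_y^{s_i}(1-tF_i(x))\,dx.$$

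By Lemma 4.1, the integrand is positive only on a set of length at most $t^{-1/k}$, and it is never positive when $t\ge n_0$. Along any run, the integrals therefore sum to at most
$$\sum_{t<n_0}t^{-1/k}=O(n_0^{1-1/k})=O(T^{(k-1)/(k+1)}).$$

Each term $(\hat p_{i_t}-M_{t-1})^+$ is at most the increase in the largest capped value seen so far. These terms sum to at most $X$. □

**Lemma 4.3.** *The policy in Figure 1 has value at least $T\,E[X]-O(T^{(k-1)/(k+1)})$.*

*Proof.* Let $N$ be the number of openings. The search stops whenever $p_t\ge s_t$, so $\Pr[N\ge t]\le(1-1/n_0)^{t-1}$.

Put $X'=\max_{t\le N}\hat p_t$. For $t<N$ we have $p_t<s_N\le s_t$. It follows that $X'=\min(M_N,s_N)$ and $M_N=X'+(p_N-s_N)^+$. The total reward is
$$\sum_{t\le N}p_t+(T-N)M_N\ \ge\ TX'+\sum_{t\le N}\big(p_t-s_t+(T-t)(p_t-s_t)^+\big).$$

The event $N\ge t$ is independent of $p_t$. By the definition of $s_t$, the $t$-th summand has mean $-t\,E[(p_t-s_t)^+]\ge-t/T$. The sum therefore has expectation at least
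$$-\frac1T\sum_{t\ge1}t(1-1/n_0)^{t-1}=-\frac{n_0^2}{T}=-O(T^{(k-1)/(k+1)}).$$

If $N<T$, then either all arms were opened or $X'\ge s_{N+1}$. In both cases $X'=X$. Hence $T\,E[X-X']\le Te^{-(T-1)/n_0}=O(1)$. □

Subtracting the two bounds and dividing by $T$ gives regret $O(T^{-2/(k+1)})$. This completes the proof of Theorem 1.3.

## A Finite Precision

**The reduction.** The edge types solve linear systems whose determinants are bounded away from zero, by compactness. Each shape $k_i$ solves $k\ln(1+A/k)=\ln(1/q_i)$. On $[1,\ln T]$, the left side has derivative at least $\ln(1+e)-1>0$. So all parameters, and the quantities used to estimate the cut, can be computed to any inverse polynomial accuracy in time $\mathrm{poly}(T)$.

Round each triple $(l_i,r_i,k_i)$ to rationals within $T^{-6}$, keeping the shape in $[1,k_i]$. The supports have width $\Omega(1)$. On its support, each density is monotone and bounded by $O(\log T)$. Each prior therefore moves by $O(T^{-5})$ in total variation.

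Replace the known arm by one with a uniform prior on $[\frac12,\frac12+T^{-5}]$, which is a stretched Beta prior of shape $1$. A policy for the resulting instance can be run on the ideal instance by simulating this arm privately. A policy for the ideal instance can simply treat its reward as $1/2$.

In either direction, per-step values change by $O(T^{-4})$. The distribution of the dry run changes by $O(T^{-4})$ in total variation. By (1) and (2), we have $\Gamma\mu^2/T\ge\kappa\rho^4\ge\kappa T^{-2}$. These errors therefore fit within the slack left in the proof of Theorem 3.1.

The dry run needs only polynomially many bits of each sample. Inverting the distribution function supplies them in polynomial time, with exponentially small error probability.

**The index policy.** Suppose the functions $F_i$ can be evaluated in polynomial time, as they can for stretched Beta priors. Numerical integration and bisection then give nonnegative dyadic numbers $\tilde s_i\in[s_i-T^{-3},s_i]$ with $O(\log T)$ bits. Run the policy with these indices, always opening the first arm, and select the best arm to accuracy $T^{-3}$.

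We still have $F_i(\tilde s_i)\ge1/n_0$ and $g_i(0,\tilde s_i)\ge0$. Also, $E[(p_i-\tilde s_i)^+]\le2/T$, and capped values change by at most $T^{-3}$. The proof of Lemma 4.3 therefore gives the same bound, and the policy runs in polynomial time.
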